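\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\calf}{\mathcal{F}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ph}{\varphi}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\benr}{\begin{enumerate}[label=(\roman*),noitemsep,leftmargin=*]}
\newcommand{\een}{\end{enumerate}}

\begin{document}

\title{A Stochastic Contraction Mapping Theorem\\ with a Necessary and Sufficient Noise Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Almudevar's stochastic contraction mapping theorem applies to a real process whose conditional mean is nonexpansive and preserves sign, and whose martingale part converges. We extend it to Hilbert space and determine exactly which adapted noise sequences it can tolerate. The sign condition is replaced by a convex function $\ph$, which prescribes how much a step must contract in return for its length. In dimension at least two, every contractive process converges to zero $a.e.$ if and only if the accumulated noise is the sum of a martingale with summable conditional variances, an absolutely convergent series, and a remainder which is summable with respect to the conjugate of $\ph$. The same condition characterizes convergence of the norm of every nonexpansive process. For linear $\ph$ it reduces to convergence of the noise series. For $\ph=0$, the setting of Dvoretzky's theorem, it reduces to a conditional three-series criterion. Dimension one is also settled. No moment, independence or continuity assumptions are made.

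\section{Introduction}

Consider an adapted process with values in a real separable Hilbert space $H$, written as
\begin{equation}
X_n=m_n+\eps_n,\quad n\ge1, \label{eq.model}
\end{equation}
where $m_n$ is predictable. The leading example is the Doob decomposition, $m_n=E[X_n\mid\calf_{n-1}]$, but we do not require the noise $\eps_n$ to be centered or even integrable. The move from $X_{n-1}$ to $m_n$ may be regarded as the action of a controller who sees the past but not the next disturbance. We ask for which noise sequences every contractive controller brings the process to zero.

For $H=\real$, the main theorem of \citet[Theorem 2.1]{alm} gives a sufficient condition. Suppose the martingale $\sum\eps_n$ converges, and $0\le m_n/X_{n-1}\le1+a_n$ with $\sum a_n<\infty$. Then, subject to a condition on steps taken from the origin, $X_n$ has a finite limit. The limit is zero if the ratio is bounded by constants $k_n\le1$ with $\sum(1-k_n)=\infty$. The multivariate version (Theorem 4.1 there) constrains only $\nm{m_n}/\nm{X_{n-1}}$, but assumes summable variances. Summable variances are also the hypothesis of \citet{dvo}, of the extensions by \citet{ds}, \citet{ven} and \citet{rs}, and of the recent variant in \citet{jx}. The extension of the Robbins--Siegmund theorem in \citet{lxz} uses square summable bounds on the increments.

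More is known about the Robbins--Monro algorithm, for which $m_n=X_{n-1}-\gamma_ng(X_{n-1})$. For given gains and suitably stable $g$, \citet{kh} and \citet{wck} give pathwise noise conditions which are necessary and sufficient. Noise without second moments is treated in \citet{kr}, \citet{krv} and \citet{nnnm}. These results make use of the form of the step, whose length is governed by $\gamma_n$. A general controller may turn the state quickly in response to the noise, while it cannot exploit what it cannot predict. We know of no earlier necessary and sufficient condition for general adapted noise and predictable controls.

We measure the freedom of the controller by a convex function $\ph$, requiring, up to summable errors,
\begin{equation}
\frac{\nm{m}}{\nm{x}}+\ph\left(\frac{\nm{m-x}}{\nm{x}}\right)\le1 \label{eq.adm}
\end{equation}
for $(x,m)=(X_{n-1},m_n)$. On the real line $\ph(t)=t$ gives Almudevar's condition $0\le m/x\le1$, while $\ph=0$ gives the norm condition $\nm m\le\nm x$. Section \ref{sec.main} associates with each $\ph$ a noise condition which is sufficient (Theorem \ref{thm.suff}) and, in dimension at least two, necessary (Theorem \ref{thm.nec}). It then makes the condition explicit in the main cases, and settles dimension one. One consequence is that, in the plane, convergence of $\sum\eps_n$ suffices precisely when $\ph'(0)>0$. Section \ref{sec.rates} weakens the noise condition further when the contraction factors $k_n$ are fixed in advance.

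The principal contribution is the necessity, which is a statement of Bichteler--Dellacherie type. Our way of estimating martingale parts, and of passing from finite to infinite horizons, follows \citet{bsv}; see \citet{km} for a related theorem under proportional transaction costs. The duality between a convex cost of movement and its conjugate is familiar from markets with friction \citep{dos,gr}. What has to be added here is a uniform bound on the dual solution, and a way to turn its gains into growth of $\nm{X_n}$ under the nonlinear constraint \eqref{eq.adm}. The sufficiency proof combines the Robbins--Siegmund theorem with two known devices: subtracting a remainder from the iterate, as in the Poisson equation method \citep{bmp}, and using the squared distance to a ball, as in \citet{lxz}.

All theorems are proved in the appendices.

\section{Main Result}\label{sec.main}

Fix a probability space with a filtration $\calf_0\subset\calf_1\subset\cdots$, and an adapted $H$-valued sequence $\eps_n$, $n\ge1$. Put $M_n=\sum_{i=1}^n\eps_i$. By a \emph{process} we mean a sequence of the form \eqref{eq.model} with this noise, where $X_0$ is $\calf_0$-measurable and $m_n$ is $\calf_{n-1}$-measurable.

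A \emph{gauge} is a convex function $\ph:[0,\infty)\to[0,\infty)$ with $\ph(0)=0$ and $\ph(1)\le1$. Its conjugate is
\[
\ph^*(s)=\max_{0\le t\le1}\{st-\ph(t)\},\quad s\ge0 .
\]
A step $(x,m)$ is \emph{admissible} if $x\ne0$ and \eqref{eq.adm} holds, or if $x=m=0$. The radial steps $m=kx$, $0\le k\le1$, are admissible for every gauge. When $X_{n-1}\ne0$ define
\[
\theta_n=\frac{\nm{m_n}}{\nm{X_{n-1}}},\qquad t_n=\frac{\nm{m_n-X_{n-1}}}{\nm{X_{n-1}}},\qquad \alpha_n=(\theta_n+\ph(t_n)-1)^+ .
\]
When $X_{n-1}=0$ set $\theta_n=\alpha_n=1$ and $t_n=0$. Finally, a \emph{splitting} of the noise is a representation
\begin{equation}
\eps_n=d_n+b_n+R_n-R_{n-1},\quad n\ge1, \label{eq.split}
\end{equation}
by adapted sequences, where $E\nm{d_n}^2<\infty$ and $E[d_n\mid\calf_{n-1}]=0$. We work with the following assumptions.
\begin{itemize}
\item[(A1)] There is a random variable $u\in[0,\infty]$ such that, $a.e.$,
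\[
\sum_n\alpha_nI\{\nm{m_n}>\rho\}<\infty\quad\text{for every }\rho>u .
\]
\item[(A2)] $\sum_n(1-\theta_n)^+=\infty$ $a.e.$ on $\{u<\liminf_n\nm{X_n}\le\limsup_n\nm{X_n}<\infty\}$.
\item[(A3)] $u=0$ $a.e.$
\item[(A4)] The noise has a splitting such that, $a.e.$, for every $\lambda>0$,
\begin{equation}
\sum_n\Big(E[\nm{d_n}^2\mid\calf_{n-1}]+\nm{b_n}+\ph^*(\lambda\nm{R_n})\Big)<\infty . \label{eq.A4}
\end{equation}
\end{itemize}

Assumption (A1) is the nonexpansive property. It restricts only the steps which end outside the ball of radius $u$. Assumption (A2) is the contractive property. It holds if $\theta_n\le k_n\le1$ whenever $X_{n-1}\neq0$, with $\sum(1-k_n)=\infty$. It is enough to have such a bound on each annulus separately, so nonuniform contractions are included. With $\ph=0$ and $u=\limsup_na_n$, both assumptions follow from Dvoretzky's condition
\[
\nm{m_n}\le\max\{a_n,(1+\beta_n)\nm{X_{n-1}}-\gamma_n\},\qquad \textstyle\sum\beta_n<\infty,\quad\sum\gamma_n=\infty,
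\]
in which $a_n,\beta_n,\gamma_n\ge0$ may be random. Assumption (A4) involves only the noise and the gauge.

\begin{theorem}\label{thm.suff}
Suppose (A1) and (A4) hold, and let $D=\{\limsup_n\nm{X_n}>u\}$. Then the following hold $a.e.$
\benr
\item On $D$, $\nm{X_n}$ has a finite limit and $\sum_n(|1-\theta_n|+\ph(t_n))<\infty$.
\item If $\ph'(0)>0$, then on $D$ the sequence $X_n$ converges in $H$.
\item Under (A2), $\limsup_n\nm{X_n}\le u$.
\item Under (A3), $\nm{X_n}$ has a finite limit. Under (A2) and (A3), $X_n\to0$.
\een
\end{theorem}

For the converse we need only the best behaved processes. Call $X_n$ a \emph{test process} if $X_0$ is constant, every step $(X_{n-1},m_n)$ is admissible, and $\nm{m_n}\le k_n\nm{X_{n-1}}$ for some constants $k_n\in[0,1]$ with $\sum(1-k_n)=\infty$. A test process satisfies (A1)--(A3). If the $\eps_n$ are martingale differences, then it is integrable and $m_n=E[X_n\mid\calf_{n-1}]$.

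\begin{theorem}\label{thm.nec}
Let $\dim H\ge2$. For any gauge and any adapted noise, the following are equivalent.
\benr
\item The noise satisfies (A4).
\item For every process satisfying (A1) and (A3), $\nm{X_n}$ has a finite limit $a.e.$
\item Every process satisfying (A1)--(A3) converges to zero $a.e.$
\item For every test process, $\nm{X_n}$ has a finite limit $a.e.$
\een
\end{theorem}

Thus each individual noise sequence which violates (A4) defeats some test process. That process is constructed on the given filtered space and in the given Hilbert space. Of course, a particular process may converge although (A4) fails.

\subsection{Explicit Forms of the Noise Condition}

Let $\pi(x)=x/\max(1,\nm x)$ be the projection onto the unit ball.

\begin{theorem}\label{thm.forms}
The following hold in any dimension.
\benr
\item If $\ph'(0)>0$, then (A4) holds if and only if $M_n$ converges $a.e.$
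\item If $\ph(t)=ct^q$ with $0<c\le1<q$, then $\ph^*(\lambda\nm{R_n})$ may be replaced in \eqref{eq.A4} by $\nm{R_n}^{q/(q-1)}$.
\item If $\ph=0$, then (A4) holds if and only if
\begin{equation}
\sum_n\Big(E[\nm{\pi(\eps_n)}^2\mid\calf_{n-1}]+\nm{E[\pi(\eps_n)\mid\calf_{n-1}]}\Big)<\infty\quad a.e. \label{eq.three}
\end{equation}
\een
\end{theorem}

So \eqref{eq.three} is the exact replacement for summable variances in the almost sure part of Dvoretzky's theorem. The conditions in Theorem \ref{thm.forms} are distinct even for independent, centered noise.

\begin{ex}\label{ex.alt}
Let $e$ be a unit vector, let $s_n\downarrow0$, and let $B_n$ be independent events with $P(B_n)=2^{-n}$. In the natural filtration,
\[
\eps_n=(-1)^ns_n(1-2^nI\{B_n\})e
\]
are martingale differences. Eventually $\eps_n=(-1)^ns_ne$, so $M_n$ converges $a.e.$

Suppose $c_n\in[0,1]$ and $\sum\ph(c_n)<\infty$. Since $c_n\nm R\le\ph(c_n)+\ph^*(\nm R)$, (A4) implies that $\sum(-1)^nc_n\eps_n$ converges, that is, $\sum c_ns_n<\infty$. If $\ph'(0)=0$ we can choose such $c_n$ with $\sum c_n=\infty$, and then $s_n$ with $\sum c_ns_n=\infty$. Hence, when $\dim H\ge2$, convergence of the martingale $M_n$ is a sufficient hypothesis if and only if $\ph'(0)>0$.

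For $\ph(t)=ct^q$ and $s_n=n^{-a}$, the same argument and $\ell_q$ duality show that (A4) requires $a>1-1/q$. This is also sufficient, taking $d_n=0$ and $R_n=-\sum_{i>n}(-1)^is_ie$.
\end{ex}

\begin{ex}
A natural matrix analogue of the condition $0\le m_n/X_{n-1}\le1$ is
\[
X_n=A_nX_{n-1}+\eps_n\quad\text{in }\real^p,\ p\ge2,
\]
with $A_n$ predictable and symmetric, having eigenvalues in $[0,1]$. Such steps satisfy $\theta_n^2+t_n^2\le1$, so they are admissible for $\ph(t)=t^2/2$. Conversely, if $(x,m)$ is admissible for $\ph(t)=t^2$ and $v=x-m\ne0$, then $\nm v^2\le\ip vx$. So $m=Ax$ for the matrix $A=I-vv^T/\ip vx$, which is of the stated kind. Therefore $\nm{X_n}$ has a finite limit $a.e.$ for all these systems if and only if (A4) holds with $\sum\nm{R_n}^2<\infty$. By Example \ref{ex.alt}, convergence of $M_n$ is not enough.
\end{ex}

\subsection{Univariate Processes}

We first check that Theorem \ref{thm.suff} contains all four statements of \citet[Theorem 2.1]{alm}. Take $\ph(t)=t$, so that (A4) is convergence of $M_n$, and put $U_n=m_nI\{X_{n-1}=0\}$. The hypothesis $0\le m_n/X_{n-1}\le1+a_n$ gives $\alpha_n\le2a_n$ when $X_{n-1}\ne0$. Hence (A1) holds with $u=\limsup_n|U_n|$.

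If the sign of $X_n$ (positive, negative or zero) changes finitely often, then either $X_n=0$ eventually or $u=0$. So $X_n$ converges, and under (A2) the limit is zero. If the sign changes infinitely often, there can be no nonzero limit. Statement (ii) then gives $\limsup_n|X_n|\le\limsup_n|U_n|$, and $X_n\to0$ if $U_n\to0$.

On the line a controller cannot turn gradually, and only two cases remain.

\begin{theorem}\label{thm.line}
Let $H=\real$.
\benr
\item If $\ph(2)>0$, each of Statements (ii)--(iv) of Theorem \ref{thm.nec} is equivalent to $a.e.$ convergence of $M_n$.
\item If $\ph(2)=0$, each of them is equivalent to \eqref{eq.three}.
\een
\end{theorem}

For $\ph(t)=ct$ the admissible ratios $m/x$ fill the interval $[-(1-c)/(1+c),1]$. Thus the lower bound $0$ in Almudevar's theorem may be replaced by any constant greater than $-1$, with no change in the noise condition. At $-1$ the exact condition becomes \eqref{eq.three}.

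\subsection{Stochastic Approximation}

To illustrate how (A1)--(A3) are verified, consider
\[
X_n=X_{n-1}-\gamma_n(g(X_{n-1})+\xi_n),\qquad 0<\gamma_n\to0,\quad\textstyle\sum\gamma_n=\infty,
\]
with adapted $\xi_n$ and measurable $g:H\to H$. Suppose that $\nm{g(x)}\le K(1+\nm x)$, that $\ip{g(x)}x\ge c\nm{g(x)}\nm x$ for some $c\in(0,1]$, and that $\nm g$ is bounded away from zero on each annulus $0<\rho_1\le\nm x\le\rho_2$. For $H=\real$ these are the conditions on $g$ of \citet{blum}.

Fix $\rho>0$. For large $n$, $\nm{m_n}>\rho$ forces $\nm{X_{n-1}}>\rho/2$ and so $t_n\le c$. Then $\theta_n^2\le1-2ct_n+t_n^2\le1-ct_n$, whence $\theta_n\le1-ct_n/2$. This gives (A1) and (A3) with $\ph(t)=ct/2$. It also gives (A2), since $t_n/\gamma_n$ is bounded below on annuli. Hence $X_n\to0$ $a.e.$ whenever $\sum\gamma_n\xi_n$ converges $a.e.$

\section{Prescribed Contraction Factors}\label{sec.rates}

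Theorem \ref{thm.nec} concerns all contractive processes at once, however slowly they contract. If the rate of contraction is known, more noise can be absorbed. Fix predictable $k_n\in[0,1]$ with $\sum(1-k_n)=\infty$ $a.e.$, and consider the assumption
\begin{itemize}
\item[(B1)] $\nm{m_n}\le k_n\nm{X_{n-1}}$ whenever $X_{n-1}\ne0$.
\end{itemize}

\begin{theorem}\label{thm.rates}
The following hold in any dimension.
\benr
\item Suppose $\eps_n=\eps_n'+(1-k_n)f_n$, where $\eps'_n$ satisfies (A4), and $f_n$ is predictable and tends to zero $a.e.$ Then (A1) and (B1) imply $\limsup_n\nm{X_n}\le u$ $a.e.$
\item Suppose $\ph'(0)>0$. Every process satisfying (A1), (A3) and (B1) converges to zero $a.e.$ if and only if the linear process $Y_0=0$, $Y_n=k_nY_{n-1}+\eps_n$ does.
\een
\end{theorem}

Statement (ii) is the analogue, for general contractive processes, of the averaging criteria for the Robbins--Monro algorithm \citep{wck,krv}. For $k_n=1-1/n$ and $\eps_n=\xi_n/n$, it asks exactly that the sample means of the $\xi_n$ tend to zero. Convergence of $M_n$ is Kronecker's strictly stronger condition. When $\ph'(0)=0$ and $k_n$ is prescribed, we claim only the sufficient condition (i).

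\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}
\renewcommand{\thesubsection}{\Alph{section}.\arabic{subsection}}
\renewcommand{\thelemma}{\Alph{section}.\arabic{lemma}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Proof of Theorem \ref{thm.suff}}

We use the following elementary facts throughout. The ratio $\ph(t)/t$ is nondecreasing. The function $\ph^*$ is convex and nondecreasing, satisfies $\ph^*(s)\ge s-1$, and vanishes exactly on $[0,\ph'(0)]$. Also
\begin{equation}
\ph^*(\ph(t)/t)\le\ph(t),\quad t>0, \label{eq.conj}
\end{equation}
because $v\ph(t)/t-\ph(v)$ is at most $\ph(t)$ for $v\le t$, and at most $0$ for $v\ge t$.

We need Theorem 1 of \citet{rs}. Let $V_n\ge0$ be adapted, let $\xi_n,\eta_n,\zeta_n\ge0$ be predictable, and suppose $E[V_n\mid\calf_{n-1}]\le(1+\xi_n)V_{n-1}+\eta_n-\zeta_n$. Then, $a.e.$ on $\{\sum(\xi_n+\eta_n)<\infty\}$, $V_n$ has a finite limit and $\sum\zeta_n<\infty$.

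\begin{proof}
By \eqref{eq.A4}, $\limsup_n\lambda\nm{R_n}\le1$ for every $\lambda$, so $R_n\to0$. The series $\sum d_n$ converges $a.e.$, by stopping and the $L_2$ martingale convergence theorem. Hence $M_n$ converges. With $b_0=0$, put
\[
Z_n=X_n-R_n-b_n,\qquad y_n=m_n-R_{n-1},\qquad \delta_n=1+\alpha_n-\theta_n\ge\ph(t_n).
\]
Then $y_n$ is predictable, $Z_n=y_n+d_n$, and $Z_n-X_n\to0$.

Fix a rational $\rho>0$. We first argue along a sample path in $\{u<\rho\}$. Choose $\rho'\in(u,\rho)$, and let $\lambda=24/\rho'$ and $\mathcal N=\{n:\nm{y_n}>\rho\}$. For large $n\in\mathcal N$ we have $\nm{m_n}>\rho'$. So by (A1) and (A4),
\[
\beta_n=\big(3\alpha_n+\ph^*(\lambda\nm{R_{n-1}})+6\nm{b_{n-1}}/\rho'\big)I\{n\in\mathcal N\}
\]
is summable. For large $n\in\mathcal N$ we then have $\alpha_n<1$, and hence $\theta_n\le2$, $t_n\le3$ and $r:=\nm{X_{n-1}}\ge\rho'/2$. It follows that $\theta_n^2-1=(\alpha_n-\delta_n)(1+\theta_n)\le3\alpha_n-\delta_n$, and
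\[
\frac{2t_n\nm{R_{n-1}}}r\le\frac12\cdot\frac{t_n}3\cdot\lambda\nm{R_{n-1}}\le\frac{\delta_n}2+\ph^*(\lambda\nm{R_{n-1}}).
\]
Therefore
\begin{align*}
\nm{y_n}^2-\nm{X_{n-1}-R_{n-1}}^2&=r^2(\theta_n^2-1)-2\ip{m_n-X_{n-1}}{R_{n-1}}\\
&\le r^2\big(3\alpha_n+\ph^*(\lambda\nm{R_{n-1}})-\delta_n/2\big).
\end{align*}
Let $z=\nm{Z_{n-1}}$. For large $n\in\mathcal N$ we have $z^2/2\le r^2\le2z^2$ and $z\ge\rho'/4\ge\nm{b_{n-1}}$, so that
\[
\nm{X_{n-1}-R_{n-1}}^2=\nm{Z_{n-1}+b_{n-1}}^2\le z^2(1+12\nm{b_{n-1}}/\rho').
\]
Thus $\nm{y_n}^2\le z^2(1+2\beta_n-\delta_n/4)$, and
\begin{equation}
\nm{y_n}\le(1+\beta_n-\delta_n/8)\nm{Z_{n-1}}\quad\text{for all large }n\in\mathcal N. \label{eq.key}
\end{equation}

Now let $f(x)=(\nm x-\rho)^+$, the distance to the ball of radius $\rho$. Define
\[
V_n=f(Z_n)^2,\qquad \Delta_n=f(y_n)^2-V_{n-1},\qquad \xi_n=\Delta_n^+/(1+V_{n-1}).
\]
The last two sequences are predictable. Bounding $f(Z_n)$ by the distance from $y_n+d_n$ to the point of the ball nearest to $y_n$ gives
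\[
E[V_n\mid\calf_{n-1}]\le(1+\xi_n)V_{n-1}+\xi_n+E[\nm{d_n}^2\mid\calf_{n-1}]-\Delta_n^- .
\]
On $\{u<\rho\}$ we have $f(y_n)\le f(Z_{n-1})+\beta_n(f(Z_{n-1})+\rho)$ for all large $n$, by \eqref{eq.key} and because $f(y_n)=0$ for $n\notin\mathcal N$. So $\xi_n=O(\beta_n)$ is summable. Hence $V_n$ has a finite limit and $\sum\Delta_n^-<\infty$ $a.e.$ on $\{u<\rho\}$, simultaneously for all rational $\rho$.

On $D$ choose a rational $\rho$ with $u<\rho<\limsup_n\nm{X_n}$. The limit of $V_n$ is then positive, so $\nm{Z_n}$, $\nm{X_n}$ and $\nm{y_n}$ have a common finite limit greater than $\rho$. In particular $\mathcal N$ contains all large $n$, and $\sum\Delta_n^-<\infty$ gives $\sum(\nm{Z_{n-1}}-\nm{y_n})^+<\infty$. By \eqref{eq.key}, $\sum\delta_n<\infty$. Statement (i) follows, since $|1-\theta_n|\le\alpha_n+\delta_n$ and $\ph(t_n)\le\delta_n$.

If $\ph'(0)>0$, then on $D$ we obtain $\sum t_n<\infty$, so $X_n=X_0+\sum_{i\le n}(m_i-X_{i-1})+M_n$ converges. This is (ii). Under (A2), Statement (i) forces $P(D)=0$, which is (iii). Statement (iv) follows from (i) and (iii).
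\end{proof}

\section{Proof of Theorem \ref{thm.nec}, with Technical Lemmas}

The first lemma is valid in any dimension.

\begin{lemma}\label{lem.conv}
If $\nm{X_n}$ has a finite limit $a.e.$ for every test process, then $M_n$ converges $a.e.$
\end{lemma}

\begin{proof}
Start from $X_0=0$. For $k\in\{0,\frac12,1\}$ take $m_n=0$ at even times and $m_n=kX_{n-1}$ at odd times. These are test processes, so $\nm{\eps_{2j}}$ and the three sequences $\nm{k\eps_{2j}+\eps_{2j+1}}$ have the same finite limit. This limit is zero, because
\[
\nm{\eps_{2j+1}}^2-2\nm{\tfrac12\eps_{2j}+\eps_{2j+1}}^2+\nm{\eps_{2j}+\eps_{2j+1}}^2=\tfrac12\nm{\eps_{2j}}^2 .
\]
Suppose $M_n$ fails to be Cauchy with positive probability. Then there are $\eta>0$ and even integers $n_1<n_2<\cdots$ such that
\[
P\Big(\max_{n_j\le n<n_{j+1}}\nm{M_n-M_{n_j-1}}>\eta\Big)>\eta\quad\text{for all }j .
\]
Take $m_n=0$ at the times $n_j$, and $m_n=X_{n-1}$ otherwise. This test process has $X_{n_j}=\eps_{n_j}\to0$, while $\nm{X_n}>\eta$ infinitely often with probability at least $\eta$. This is a contradiction.
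\end{proof}

In the remaining lemmas we assume that $\dim H\ge2$, that \emph{$M_n$ converges $a.e.$, and that (A4) fails}. By Theorem \ref{thm.forms} (i), whose proof does not use this appendix, $\ph'(0)=0$. So $\ph^*$ is an increasing homeomorphism of $[0,\infty)$. For a splitting, let $G_\lambda$ be the event on which \eqref{eq.A4} holds for the given $\lambda$. Note that any choice of $d_n$ and $R_n$ defines a splitting, with $b_n$ determined by \eqref{eq.split}.

\begin{lemma}\label{lem.bad}
There are $\lambda>0$ and an event $B$ with $P(B)>0$ such that $P(B\cap G_\lambda)=0$ for every splitting.
\end{lemma}

\begin{proof}
Let $p_\lambda$ be the supremum of $P(G_\lambda)$ over all splittings. Suppose $p_j=1$ for every integer $j\ge1$. Since $R_n\to0$ on $G_j$, there are splittings $(d^j,b^j,R^j)$ and integers $n_1<n_2<\cdots$ such that, with probability at least $1-2^{-j}$,
\[
\sum_{n\ge n_j}\Big(E[\nm{d^j_n}^2\mid\calf_{n-1}]+\nm{b^j_n}+\ph^*(j\nm{R^j_n})\Big)+\sup_{n\ge n_j-1}\nm{R_n^j}\le2^{-j}.
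\]
Put $(d_n,R_n)=(d^j_n,R^j_n)$ for $n_j\le n<n_{j+1}$, and zero before $n_1$. On the $j$th block, $j\ge2$, we have $b_n=b_n^j$, except for an additional term $R^{j-1}_{n-1}-R^j_{n-1}$ at $n=n_j$. By the Borel--Cantelli lemma this splitting satisfies (A4). Hence $p_\lambda<1$ for some $\lambda$.

Let $G^1,\dots,G^k$ be the events $G_\lambda$ of $k$ splittings. They lie in $\sigma(\bigcup_n\calf_n)$. So, given $\eta>0$, there are $n$ and an $\calf_n$-measurable partition $A_1,\dots,A_k$ with $P(\bigcup_i(A_i\cap G^i))\ge P(\bigcup_iG^i)-\eta$. After time $n$ use the $i$th pair $(d,R)$ on $A_i$. The resulting splitting has $G_\lambda\supset\bigcup_i(A_i\cap G^i)$, so $P(\bigcup_iG^i)\le p_\lambda$. The same bound follows for countable unions. Now take splittings with $P(G^i)\to p_\lambda$, and let $B$ be the complement of $\bigcup_iG^i$.
\end{proof}

Admissibility is invariant under scaling. Replacing $\eps_n$ by $\lambda\eps_n$, we assume from now on that $\lambda=1$. The next lemma produces a decomposition on a finite horizon, together with a predictable sequence $h_n$ which exploits it. We write $\Delta W_n=W_n-W_{n-1}$, and likewise for other sequences.

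\begin{lemma}\label{lem.dual}
There is a function $s(\delta)\ge\delta$, depending only on $\ph$ and tending to zero as $\delta\downarrow0$, with the following property. Let $W_N,\dots,W_T$ be adapted, with $\nm{W_n}\le\delta$. There are an adapted decomposition $W_n=S_n+R_n$ and a predictable sequence $h_n$, with $h_N=0$ and $\nm{h_n}\le1$, such that the variables
\[
a_n=E[\Delta S_n\mid\calf_{n-1}],\quad d_n=\Delta S_n-a_n,\quad v_n=\Delta h_n,\quad c_n=\nm{a_n}+\ph(\nm{v_n}),
\]
$N<n\le T$, satisfy the following with $s=s(\delta)$.
\benr
\item $a_n=\nm{a_n}h_n$ and $R_{n-1}=-\ph(\nm{v_n})v_n/\nm{v_n}^2$ (zero if $v_n=0$). In particular $\ph^*(\nm{R_{n-1}})\le c_n$.
\item $\nm{R_n}\le s$ and $\nm{S_n}\le s$ for $N\le n\le T$, and $c_n\le4s$.
\item Let $C_n=\sum_{i=N+1}^nc_i$, $L>0$ and $\tau=\max\{n\le T:C_n\le L\}$. Then $\{\tau\ge n\}\in\calf_{n-1}$, and $E\sum_{N<n\le\tau}\nm{d_n}^2\le s^2+2sL$.
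\een
\end{lemma}

\begin{proof}
Let $\Phi(v)=\int_0^{\nm v}\ph(t)t^{-1}dt$. This function is convex. Since $\ph'(0)=0$ it is continuously differentiable, with $\nabla\Phi(v)=\ph(\nm v)v/\nm v^2$. Choose $h$ to maximize
\[
E\sum_{n=N+1}^T\big(\ip{h_n}{\Delta W_n}-\Phi(h_n-h_{n-1})\big)
\]
over predictable sequences with $h_N=0$ and $\nm{h_n}\le1$. A maximizer exists, as the functional is concave and continuous on a closed, bounded, convex subset of a Hilbert space. Put $R_{n-1}=-\nabla\Phi(v_n)$, $R_T=0$ and $S_n=W_n-R_n$. The gradient of the functional with respect to $h_n$ is $E[\Delta W_n+R_{n-1}-R_n\mid\calf_{n-1}]=a_n$. So $E\ip{g-h_n}{a_n}\le0$ for all $\calf_{n-1}$-measurable $g$ with $\nm g\le1$. Taking $g=a_n/\nm{a_n}$ where $a_n\ne0$ gives $\ip{h_n}{a_n}=\nm{a_n}$ $a.e.$ With \eqref{eq.conj}, this proves (i).

For (ii), note that $\ip{a_{n+1}}{v_{n+1}}=\nm{a_{n+1}}-\ip{a_{n+1}}{h_n}\ge0$. So $\ip{a_{n+1}}{R_n}\le0$, and $\nm{R_n-a_{n+1}}\ge\nm{R_n}$. Since
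\[
E[R_{n+1}\mid\calf_n]=R_n-a_{n+1}+E[\Delta W_{n+1}\mid\calf_n],
\]
induction gives
\begin{equation}
E[\nm{R_{n+j}}\mid\calf_n]\ge\nm{R_n}-2j\delta,\quad n+j\le T. \label{eq.persist}
\end{equation}
Let $J=\lceil\delta^{-1/2}\rceil$. If $n+J>T$, then $R_T=0$ gives $\nm{R_n}\le2J\delta$. Otherwise, since $c_i=\ip{h_i}{a_i}-\ip{v_i}{R_{i-1}}$, summation by parts gives
\[
\sum_{i=n+1}^{n+J}c_i=\sum_{i=n+1}^{n+J}\ip{h_i}{\Delta W_i-d_i}-\ip{h_{n+J}}{R_{n+J}}+\ip{h_n}{R_n}.
\]
As $\nm{R_i}\le\ph(2)/2$, the expectation of the right side given $\calf_n$ is at most $2J\delta+\ph(2)$. By (i), Jensen's inequality and \eqref{eq.persist}, that of the left side is at least $J\ph^*((\nm{R_n}-2J\delta)^+)$. So the bounds on $R_n$ and $S_n$ hold with
\[
s(\delta)=\delta+2J\delta+(\ph^*)^{-1}\big(2\delta+\ph(2)/J\big).
\]
Then $\nm{a_n}\le2s$ and $\ph(\nm{v_n})=\nm{v_n}\nm{R_{n-1}}\le2s$, which completes (ii).

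For (iii), $C_n$ is predictable and nondecreasing, so $\{\tau\ge n\}\in\calf_{n-1}$. With all sums over $N<n\le\tau$,
\[
E\sum\nm{d_n}^2\le E\sum\nm{\Delta S_n}^2=E\Big[\nm{S_\tau}^2-\nm{S_N}^2-2\sum\ip{S_{n-1}}{a_n}\Big]\le s^2+2sL. \qedhere
\]
\end{proof}

Given $N\ge1$ and $\delta>0$, we apply Lemma \ref{lem.dual} to
\begin{equation}
W_n=(M_n-M_{N-1})I\{\nm{M_n-M_{N-1}}\le\delta\},\quad n\ge N. \label{eq.W}
\end{equation}
Let $\Gamma=\{\sup_{n\ge N}\nm{M_n-M_{N-1}}\le\delta\}$, the event on which no truncation occurs. All the objects supplied by the lemma depend on the horizon $T$.

\begin{lemma}\label{lem.div}
For fixed $N$, $\delta$ and $L$, we have $P(B\cap\Gamma\cap\{C_T\le L\})\to0$ as $T\to\infty$.
\end{lemma}

\begin{proof}
Suppose the probability is at least $p>0$ for infinitely many $T$. For each such $T$ and $n>N$ put $\chi_n=I\{n\le\tau\}$ and
\[
d_n'=\chi_nd_n,\qquad R'_{n-1}=\chi_nR_{n-1},\qquad b'_n=\chi_na_n+(\chi_n-\chi_{n+1})R_n,
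\]
all taken to be zero for $n>T$. Let $\Psi(\chi,x)=\max_{0\le t\le1}\{t\nm x-\chi\ph(t)\}$, which is nonnegative, Lipschitz and jointly convex. The sequences $d',R',b'$ are adapted, $\chi$ is predictable, and
\begin{gather*}
\chi_n\Delta W_n=d'_n+b'_n+R'_n-R'_{n-1},\qquad E[d'_n\mid\calf_{n-1}]=0,\\
1\ge\chi_n\ge\chi_{n+1}\ge0,\qquad\nm{d'_n}\le4s\chi_n,\qquad\nm{R'_{n-1}}\le s\chi_n,\\
\sum E\nm{d'_n}^2\le s^2+2sL,\qquad\sum\nm{b'_n}\le L+s,\qquad\sum\Psi(\chi_n,R'_{n-1})\le L .
\end{gather*}
Along a diagonal subsequence of horizons, all these variables converge weakly in $L_2$. Each displayed relation, with the series replaced by partial sums, defines a closed convex set. So the limits satisfy the same relations, and from here on the symbols denote the limits. We also have $E[\chi_nI\{B\cap\Gamma\}]\ge p$ for every $n$. Hence $A=B\cap\Gamma\cap\{\inf_n\chi_n>0\}$ has positive probability.

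Define a splitting of $\eps_n$ by $\hat d_n=d_n'/\chi_n$ and $\hat R_{n-1}=R'_{n-1}/\chi_n$ for $n>N$, with $0/0=0$ and earlier terms zero. The $\hat d_n$ are bounded martingale differences. On $A$, for $n>N$, we have $\eps_n=\Delta W_n$ and
\[
\chi_n\hat b_n=b'_n-(\chi_n-\chi_{n+1})\hat R_n,\qquad \chi_n\ph^*(\nm{\hat R_{n-1}})=\Psi(\chi_n,R'_{n-1}).
\]
Also $\nm{\hat R_n}\le s$ and $\chi_n^2E[\nm{\hat d_n}^2\mid\calf_{n-1}]=E[\nm{d'_n}^2\mid\calf_{n-1}]$. So \eqref{eq.A4} holds with $\lambda=1$ $a.e.$ on $A$, contrary to Lemma \ref{lem.bad}.
\end{proof}

We now convert the growth of $C_n$ into growth of the norm. A controller can exploit only the noise perpendicular to its position, so we try two positions. Fix orthonormal $e_1,e_2\in H$.

\begin{lemma}\label{lem.pump}
There are constants $r_0>0$ and $\sigma>1$ with the following property. Let $0<r\le r_0$ and $\eta>0$. For every sufficiently large $N$ there are $T>N$, an event $G$ with $P(B\setminus G)\le\eta$, and sequences $X^i_n=m^i_n+\eps_n$, $n\ge N$, $i=1,2$, with $m^i_n$ predictable and $m^i_N=re_i$, such that on $G$:
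\benr
\item all steps $(X^i_{n-1},m^i_n)$, $n>N$, are admissible;
\item $\inf_{n\ge T}\nm{X^i_n}$ is at least $r/\sigma$ for both $i$, and at least $\sigma^4r$ for some $i$.
\een
\end{lemma}

\begin{proof}
Let $\mu=1/100$. Since $\ph'(0)=0$, there is $\kappa>0$ with $8\kappa+2\ph(8\kappa)/\kappa\le\mu/2$. Put $r_0=\mu/16$, $\sigma^2=1+\kappa^2/10$ and $L=r\kappa$. Let $e$ be either $e_1$ or $e_2$, and let $Q$ be the orthogonal projection onto $e^\perp$.

\emph{A single step.} Suppose $\nm{x-e}\le3\kappa$, $w\perp e$ and $\nm w\le2\kappa$. Define
\[
\ell=4\ph(4\nm w),\qquad \nu=2\ip xw+\nm w^2+\ell,\qquad\zeta=\sqrt{\ip xe^2-\nu}-\ip xe .
\]
We have $|\nu|\le(8\kappa+2\ph(8\kappa)/\kappa)\nm w\le\mu\nm w/2$ and $\ip xe\ge1/2$. So $\zeta$ is well defined, and
\begin{equation}
|\zeta|\le2|\nu|\le\mu\nm w,\qquad\nm{x+w+\zeta e}^2=\nm x^2-\ell. \label{eq.step}
\end{equation}
The step from $x$ to $m=x+w+\zeta e$ is admissible. Indeed $1/2\le\nm x\le\sqrt2$ and $\nm{m-x}\le2\nm w$, so
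\[
1-\frac{\nm m}{\nm x}\ge\frac\ell{2\nm x^2}\ge\ph(4\nm w)\ge\ph\left(\frac{\nm{m-x}}{\nm x}\right).
\]

\emph{The control.} For $\delta\le r\kappa$, $N$ and $T$ to be chosen, apply Lemma \ref{lem.dual} to \eqref{eq.W}. Define a predictable sequence $g_n$, with $z_n=\ip{g_n}e$, starting from $g_N=0$. Call $n>N$ \emph{active} if $n\le\tau$ and $|z_{n-1}|\le\mu\kappa$. At an inactive time put $g_n=g_{n-1}$, so that all later times are inactive. At an active time let $\zeta_n,\ell_n$ be the quantities above for
\[
x=e+g_{n-1}+W_{n-1}/r,\qquad w=\kappa Qv_n,
\]
and put $g_n=g_{n-1}+w+\zeta_ne$. By induction, at active times $\nm{x-e}\le3\kappa$ and
\[
g_n=z_ne+\kappa Qh_n,\qquad|z_n|\le3\mu\kappa .
\]
In particular $\nm{g_n}\le1$ always. Set $m_n=r(e+g_n)+M_{n-1}-M_{N-1}$ for $n\ge N$. On $\Gamma$ we have $X_n=r(e+g_n)+W_n$, and every step is admissible.

\emph{Choice of parameters.} Take $\delta$ so small that $s=s(\delta)\le r\mu\kappa^2/4$ and $16(s^2+2sL)/(r\mu\kappa^2)^2\le\eta/4$. By Lemma \ref{lem.dual} (iii) and Doob's inequality, for each choice of $e$ the event
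\begin{equation}
\max_{n\le\tau}\Big|\sum_{j=N+1}^n\ip{g_j}{d_j}\Big|\le r\mu\kappa^2/4 \label{eq.doob}
\end{equation}
has probability at least $1-\eta/4$, whatever $N$ and $T$ are. As $M_n$ converges, $P(\Gamma^c)\le\eta/4$ for all large $N$. Given $N$, choose $T$ so that the probability in Lemma \ref{lem.div} is at most $\eta/4$. Let $G$ be the intersection of $\Gamma$, $\{C_T>L\}$ and the two events \eqref{eq.doob}. Then $P(B\setminus G)\le\eta$, and (i) holds.

\emph{The gain.} Work on $G$. By \eqref{eq.step}, at an active time $j$,
\[
\nm{e+g_j}^2-\nm{e+g_{j-1}}^2=-\ell_j-\tfrac2r\ip{\Delta g_j}{W_{j-1}} .
\]
Let $n$ be active. Substitute $W=S+R$ and sum over $N<j\le n$, summing the terms in $S$ by parts:
\begin{align}
\nm{e+g_n}^2-1={}&\frac2r\sum\big(\ip{g_j}{a_j}-\ip{\Delta g_j}{R_{j-1}}\big)\nonumber\\
&+\frac2r\Big(\sum\ip{g_j}{d_j}-\ip{g_n}{S_n}\Big)-\sum\ell_j. \label{eq.energy}
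\end{align}
The $j$th summand in the first line equals $\kappa c_j^Q+z_j\ip e{a_j}-\zeta_j\ip e{R_{j-1}}$, where, by Lemma \ref{lem.dual} (i),
\[
c_j^Q=\nm{a_j}\nm{Qh_j}^2+\ph(\nm{v_j})\nm{Qv_j}^2/\nm{v_j}^2\in[0,c_j].
\]
Since $|\zeta_j|\nm{R_{j-1}}\le\mu\kappa\ph(\nm{v_j})$, that summand differs from $\kappa c_j^Q$ by at most $3\mu\kappa c_j$. As $C_n\le L=r\kappa$, these differences contribute at most $6\mu\kappa^2$ to \eqref{eq.energy}. The first term of the second line is at most $\mu\kappa^2$ in absolute value, by \eqref{eq.doob} and the choice of $s$. Finally $\ell_j\le16\kappa c_j$, so $\sum\ell_j\le16r\kappa^2\le\mu\kappa^2$. With $C^Q_n=\sum c^Q_j$, we obtain
\begin{equation}
\big|\nm{e+g_n}^2-1-2\kappa C_n^Q/r\big|\le8\mu\kappa^2. \label{eq.gain}
\end{equation}
Now $\nm{e+g_n}^2=(1+z_n)^2+\kappa^2\nm{Qh_n}^2$ and $0\le2\kappa C^Q_n/r\le2\kappa^2$. Hence $|z_n|\le|(1+z_n)^2-1|\le3\kappa^2\le\mu\kappa$. By induction every time up to $\tau$ is active, and \eqref{eq.gain} holds at $n=\tau$.

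Since $C_T>L$ and $c_j\le4s\le\mu L$, we have $C_\tau\ge(1-\mu)L$. The two projections satisfy $\nm{Q_1y}^2+\nm{Q_2y}^2\ge\nm y^2$, and $\nm{h_j}=1$ when $a_j\ne0$. So $C_\tau^{Q_1}+C_\tau^{Q_2}\ge C_\tau$. By \eqref{eq.gain},
\begin{align*}
\nm{e+g_\tau}^2&\ge1-8\mu\kappa^2>\sigma^{-2}&&\text{for both choices of }e,\\
\nm{e+g_\tau}^2&\ge1+(1-9\mu)\kappa^2>\sigma^8&&\text{for at least one.}
\end{align*}
For $n\ge T$, $X_n/r$ is within $\delta/r$ of $e+g_\tau$. The margins in the strict inequalities depend only on $\kappa$, so (ii) holds provided $\delta$ was taken small enough.
\end{proof}

The last lemma allows the controller to change position at a small cost.

\begin{lemma}\label{lem.steer}
There are an integer $K\ge1$ and constants $\delta_0>0$, $k<1$ with the following property. For $r>0$, $i\in\{1,2\}$ and $\nm x\ge\sigma r$, there are points $p_0,\dots,p_K$, Borel functions of $x$, such that $p_K=re_i$ and $(x,p_0)$ is admissible. Moreover, if $1\le j\le K$ and $\nm{y-p_{j-1}}\le\delta_0r$, then $(y,p_j)$ is admissible and $\nm{p_j}\le k\nm y$.
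\end{lemma}

\begin{proof}
Let $w_0,\dots,w_K$ be equally spaced along a shortest great circle arc from $x/\nm x$ to $e_i$. In the antipodal case use a fixed half circle. Put $p_j=r\sigma^{1-j/K}w_j$. The step $(x,p_0)$ is radial. With $c=\pi+\log\sigma$ we have $\nm{p_j-p_{j-1}}\le(c/K)\nm{p_{j-1}}$, so
\[
\frac{\nm{p_j}}{\nm y}\le k:=\frac{\sigma^{-1/K}}{1-\delta_0},\qquad\frac{\nm{p_j-y}}{\nm y}\le t:=\frac{c/K+\delta_0}{1-\delta_0}.
\]
As $\ph(c/K)=o(1/K)$, we may fix $K$ with $\sigma^{-1/K}+\ph(c/K)<1$. Then $k+\ph(t)<1$ for small $\delta_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.nec}}

\begin{proof}
By Theorem \ref{thm.suff}, (i) implies (ii) and (iii), and each of these implies (iv). Suppose (iv) holds and (i) fails. By Lemma \ref{lem.conv}, $M_n$ converges $a.e.$, so the other lemmas apply. We construct a test process which contradicts (iv).

Let $\mathcal R_j=\{r_0\sigma^{-l}:l=0,\dots,2j\}$ and $T_0=0$. We choose integers $N_j<T_j$ recursively, with $n_j:=N_j-K-1\ge T_{j-1}$. Apply Lemma \ref{lem.pump} to each $r\in\mathcal R_j$, with a common large $N=N_j$, and let $T_j$ be the largest of the resulting horizons. Since $\mathcal R_j$ is finite and $\eps_n\to0$, we can arrange that on $B$, outside an event of probability at most $2^{-j-2}P(B)$, the conclusions of that lemma hold for all $r\in\mathcal R_j$ and
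\[
\sup_{n>n_j}\nm{\eps_n}\le\delta_0\min\mathcal R_j .
\]
Choose a constant $X_0$ so large that $\nm{X_0+M_{n_1}}\ge\sigma r_0$ outside an event of probability at most $P(B)/4$. Removing all these exceptional events from $B$ leaves an event $G^*$ with $P(G^*)\ge P(B)/2$.

For each deterministic sequence $\mathbf i=(i_1,i_2,\dots)$ in $\{1,2\}$, define a process as follows. Take $m_n=X_{n-1}$ up to time $n_1$, and put $r_1=r_0$. Stage $j$ starts at time $n_j$, with an $\calf_{n_j}$-measurable radius $r_j\in\mathcal R_j$.
\begin{itemize}[noitemsep]
\item For $m_{n_j+1},\dots,m_{N_j}$ use the points $p_0,\dots,p_K$ of Lemma \ref{lem.steer}, leading from $X_{n_j}$ to $r_je_{i_j}$.
\item For $N_j<n\le n_{j+1}$ use the control of Lemma \ref{lem.pump} for $r_j$ and $i_j$.
\item Call the stage a \emph{success} if $\nm{X_{n_{j+1}}}\ge\sigma^4r_j$. After a success put $r_{j+1}=\min(r_0,\sigma^3r_j)$. Otherwise put $r_{j+1}=\sigma^{-2}r_j$.
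\end{itemize}
If a prescribed step is undefined or inadmissible, or violates $\nm{m_n}\le k\nm{X_{n-1}}$ at a time $n=N_j$, then use $m_n=0$ at that time and ever after. This rule is predictable. It produces a test process, with $k_n=k$ at the times $N_j$ and $k_n=1$ otherwise. On $G^*$ the rule is never invoked, whatever $\mathbf i$ is. This follows by induction from Lemmas \ref{lem.pump} and \ref{lem.steer}, which also give $\nm{X_{n_j}}\ge\sigma r_j$ for every $j$.

Fix a sample point in $G^*$, and choose $\mathbf i$ by fair coin tossing. The radius $r_j$ is determined by $i_1,\dots,i_{j-1}$, and at least one value of $i_j$ yields a success. Let $i_j^*$ be the least such value. The events $\{i_j=i_j^*\}$ are independent with probability $1/2$. So for almost every $\mathbf i$ the successes have lower density at least $1/2$. By Fubini's theorem there is one deterministic $\mathbf i$ for which this holds $a.e.$ on $G^*$.

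For this $\mathbf i$, $a.e.$ on $G^*$, infinitely many successes have $\sigma^3r_j>r_0$. Otherwise $\log_\sigma r_j$ would eventually rise by $3$ at each success and fall by $2$ at each failure. It would then tend to infinity, although $r_j\le r_0$. At each of these successes,
\[
\nm{X_{n_{j+1}}}-\nm{X_{N_j}}\ge(\sigma^4-1)\sigma^{-3}r_0-\nm{\eps_{N_j}} .
\]
As $\eps_n\to0$, the sequence $\nm{X_n}$ is not Cauchy $a.e.$ on $G^*$. This contradicts (iv).
\end{proof}

\section{Proofs of Theorems \ref{thm.forms}, \ref{thm.line} and \ref{thm.rates}}

\subsection{Proof of Theorem \ref{thm.forms}}

\begin{proof}
(i) The proof of Theorem \ref{thm.suff} showed that (A4) implies convergence of $M_n$. Conversely, choose integers $0=n_0<n_1<\cdots$ with $P(\sup_{n\ge n_j}\nm{M_n-M_{n_j}}>2^{-j})\le2^{-j}$. Put $d_n=0$, and $R_n=M_n-M_{n_j}$ for $n_j\le n<n_{j+1}$. Then $b_n$ vanishes except for the terms $b_{n_{j+1}}=M_{n_{j+1}}-M_{n_j}$. By the Borel--Cantelli lemma, $\sum\nm{b_n}<\infty$ and $R_n\to0$ $a.e.$ As $\ph^*$ vanishes near zero, (A4) holds.

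(ii) Either condition forces $R_n\to0$, and near zero $\ph^*(s)$ is a positive multiple of $s^{q/(q-1)}$.

(iii) We use L\'evy's extension of the Borel--Cantelli lemma: for nonnegative, uniformly bounded, adapted $\xi_n$, the events $\{\sum\xi_n<\infty\}$ and $\{\sum E[\xi_n\mid\calf_{n-1}]<\infty\}$ agree $a.e.$ Under \eqref{eq.three} it gives $\pi(\eps_n)\to0$, so $\eps_n=\pi(\eps_n)$ eventually. Then (A4) holds with $R_n=0$ and $d_n=\pi(\eps_n)-E[\pi(\eps_n)\mid\calf_{n-1}]$.

Conversely, assume (A4). Here $\ph^*(s)=s$, so $R_n-R_{n-1}$ may be absorbed into $b_n$. Then $\xi_n=\nm{\pi(\eps_n)-\pi(d_n)}\le\min(2,\nm{b_n})$, whence $\sum E[\xi_n\mid\calf_{n-1}]<\infty$. Now \eqref{eq.three} follows from $\nm{\pi(\eps_n)}^2\le2\nm{d_n}^2+4\xi_n$ and $\nm{\pi(\eps_n)-d_n}\le\xi_n+\nm{d_n}^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.line}}

\begin{proof}
(i) Necessity is Lemma \ref{lem.conv}. For sufficiency, choose $\vartheta\in(0,1)$ with $\vartheta+\ph(1+\vartheta)>1$, and put $c=(1-\vartheta)/(1+\vartheta)$. If $X_{n-1}=0$ or $m_n/X_{n-1}<-\vartheta$, then $\alpha_n$ is at least a fixed positive constant. So each sum in (A1) involves only finitely many such $n$. Ratios in $[-\vartheta,1]$ are admissible for the gauge $ct$. For a ratio above $1$, the excess for that gauge is $(1+c)(\theta_n-1)\le2\alpha_n$. Hence (A1) holds for the gauge $ct$, with the same $u$. Now apply Theorems \ref{thm.suff} and \ref{thm.forms} (i).

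(ii) Here $\ph^*(s)=s$, so (A4) is equivalent to \eqref{eq.three}, and sufficiency follows from Theorem \ref{thm.suff}. For necessity, note that $(x,m)$ is admissible exactly when $|m|\le|x|$. Let $a_n=E[\pi(\eps_n)\mid\calf_{n-1}]$, choose predictable $h_n=\pm1$ with $h_na_n=|a_n|$, and put $h_0=1$. If $X_n'$ is a test process for the noise $h_n\eps_n$, then $h_nX_n'$ is a test process for $\eps_n$. So Lemma \ref{lem.conv} shows that $\sum h_n\eps_n$ converges $a.e.$ Hence so does $S_n=\sum_{i\le n}h_i\pi(\eps_i)$.

The increments of $S_n$ are bounded by $1$ and have conditional means $|a_n|$. Let $\tau=\inf\{n:|S_n|>J\}$. Taking expectations of $S_{n\wedge\tau}$ and $S_{n\wedge\tau}^2$ gives
\[
E\sum_{n\le\tau}|a_n|\le J+1,\qquad E\sum_{n\le\tau}E[\pi(\eps_n)^2\mid\calf_{n-1}]\le(J+1)^2+2J(J+1).
\]
Since $P(\tau=\infty)\to1$ as $J\to\infty$, \eqref{eq.three} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm.rates}}

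\begin{proof}
(i) Write $X_n=m_n'+\eps_n'$, with $m_n'=m_n+(1-k_n)f_n$, and use the gauge $\psi(t)=\ph(t/2)$. Since $\psi^*(s)\le\ph^*(2s)$, the noise $\eps_n'$ satisfies (A4) for $\psi$. Let $\theta'_n,t'_n$ be the ratios associated with $m'_n$, and let $u<\rho'<\rho$. For large $n$ with $\nm{m_n'}>\rho$ we have $\nm{m_n}>\rho'$. Then $X_{n-1}\ne0$ by (A1), and $\nm{X_{n-1}}>\rho'$ by (B1). So eventually, for such $n$, $\nm{m'_n-m_n}/\nm{X_{n-1}}\le v:=(1-\theta_n)/3$. By convexity,
\[
\theta_n'+\psi(t'_n)\le\theta_n+v+\frac{\ph(t_n)+v}2=\frac{1+\theta_n+\ph(t_n)}2\le1+\frac{\alpha_n}2 .
\]
This gives (A1) for the new decomposition, with the same $u$. If $\liminf_n\nm{X_n}>0$, then eventually $1-\theta'_n\ge2(1-k_n)/3$, which gives (A2). Apply Theorem \ref{thm.suff} (iii).

(ii) The process $Y_n$ itself satisfies (A1), (A3) and (B1), which proves necessity. Suppose $Y_n\to0$ $a.e.$, and write $\eps_n=(Y_n-Y_{n-1})+(1-k_n)Y_{n-1}$. The first term satisfies (A4), by Theorem \ref{thm.forms} (i). So Statement (i) applies with $f_n=Y_{n-1}$.
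\end{proof}

\end{document}
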